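# A short proof and a correction of the limit theorems for variance function additive partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Lian, Liang and Ruppert (2015) stated convergence rates and normal limits for four spline estimators in a regression whose mean and scale are both additive partial linear. We derive the asymptotics of all four from one expansion of a Lipschitz score, without entropy bounds, auxiliary estimators or empirical Gram matrices. The smoothness requirement drops from $p>3/2$ to $p>1/2$, and the upper limit on the number of knots rises from $o(n^{1/4})$ to $o(n^{1/2})$. We state the conditions that the original argument leaves implicit, chiefly regularity of the error law at zero and a covariate condition weaker than boundedness. The published expansions for the variance parameter omit a term, which vanishes for errors with median zero and for the identity link. Under our assumptions we determine exactly when the published expansions hold, and we give the correct ones otherwise.

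**AMS subject classifications:** Primary 62G08; secondary 62G20, 62F12.

**Keywords and phrases:** Absolute residuals, contraction inequality, heteroscedasticity, regression spline, weighted least squares.

## 1. Introduction

An additive partial linear model lets some covariates act linearly and gives each of the others a smooth curve of its own. Spline and series estimators of such a mean function are well understood (Stone, 1985; Li, 2000; Liu et al., 2011; Wang et al., 2011). For the variance function, Davidian and Carroll (1987) developed the parametric theory of regression on transformed absolute residuals, and Lian et al. (2015) treated partially linear single-index models by kernel methods.

Fang, Lian, Liang and Ruppert (2015), henceforth FLLR, studied $n$ independent observations from
$$
Y=\mu_0+\varepsilon,\qquad \varepsilon=\phi(m_0)\epsilon,\qquad \mu_0=X^T\alpha_0+g_0(Z),\qquad m_0=X^T\beta_0+h_0(Z). \tag{1}
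$$
Here $X=(1,X^{*T})^T$, $Z\in[0,1]^K$, and the link $\phi$ is known. The functions $g_0=\sum_k g_{0k}(Z_k)$ and $h_0=\sum_k h_{0k}(Z_k)$ have mean-zero components. The error $\epsilon$ is independent of $(X,Z)$, with $E\epsilon=0$, $E|\epsilon|=1$ and $\sigma^2=E\epsilon^2<\infty$. FLLR fit the mean, fit the scale to the absolute residuals, and repeat both fits with estimated weights. Their main result, Theorems 1–4, gives a rate and a linear expansion for each fit.

Theirs is the only proof we know. For the first variance fit it uses an auxiliary estimator, five lemmas, an identity of Knight (1998), a uniform comparison of empirical and population norms, and a bracketing maximal inequality. The other fits are handled largely by analogy or by reference. General theories of two-step estimation (Newey, 1994; Chen et al., 2003; Hahn et al., 2018) reduce such problems to rate and equicontinuity conditions, which must then be verified.

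Our proof uses the fact that each of the four scores is a Lipschitz function of three real numbers: the errors in the current fit, in the fitted mean, and in the index that defines the weights. A contraction argument linearizes the score in all three at once. This single expansion gives existence, the rate and the limit law of every fit. Apart from textbook probability and analysis, the proof of Theorems 1–4 imports only the approximation order of splines.

The ingredients are known. Lemma 2 and its proof specialize the vector contraction inequality of Maurer (2016), which builds on Ledoux and Talagrand (1991) and Meir and Zhang (2003). Foster and Syrgkanis (2023) apply that inequality to losses with estimated nuisance functions. Locating an estimator by the sign of a radial derivative is classical; see Portnoy (1984). Differentiating along a spline approximation to the residual of $X$ follows FLLR, and the resulting product of two approximation errors appears in Donald and Newey (1994).

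The statements of FLLR cannot all be proved as printed. They need a condition on the error law at zero, and their Theorems 2 and 4 omit a term that can change the limiting variance. We add that condition, replace the boundedness of $X$ used in their proof by a weaker assumption, and keep the omitted term. Under these assumptions we obtain each published expansion whenever it is true.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives two counterexamples to the printed statements, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methods

We write $P_n$ for the sample average and $P$ for expectation over a new observation, with estimators held fixed. The Euclidean norm is $\|\cdot\|$, and $\|f\|_2^2=P\|f\|^2$.

### 2.1. Spline approximation

Let $\mathcal S_n$ be the splines of degree $\varrho\ge1$ on $[0,1]$ with $J=J_n$ equally spaced interior knots. Let $\mathcal G$ be the space of mean-zero functions $\sum_k f_k(Z_k)$ with square-integrable components. Let $\mathcal G_n$ be its subspace with all $f_k\in\mathcal S_n$, and let the vector $B=B(Z)$ be an $L^2(P)$-orthonormal basis of $\mathcal G_n$. Every fit ranges over the functions $X^T\theta+f$ with $f\in\mathcal G_n$.

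This is the centering used in the Appendix of FLLR. Centering at sample means changes only how the constant is divided between $f$ and the intercept; see Remark 3.

### 2.2. Initial estimators

The fit $\hat\mu=X^T\hat\alpha+\hat g$ minimizes $\frac12P_n(Y-\mu)^2$. The fit $\hat m=X^T\hat\beta+\hat h$ is a local minimizer of
$$
\tfrac12P_n\{|Y-\hat\mu|-\phi(m)\}^2. \tag{2}
$$

### 2.3. Weighted estimators

The fit $\hat\mu_{\rm wls}=X^T\hat\alpha_{\rm wls}+\hat g_{\rm wls}$ minimizes $\frac12P_n\{(Y-\mu)^2/\phi(\hat m)^2\}$. The fit $X^T\hat\beta_{\rm wls}+\hat h_{\rm wls}$ is a local minimizer of
$$
\tfrac12P_n\big[\{|Y-\hat\mu_{\rm wls}|-\phi(m)\}^2/\phi(\hat m)^2\big]. \tag{3}
$$

## 3. Theoretical Results

Put $\Phi=\phi(m_0)$, $\dot\Phi=\phi'(m_0)$, $e=|\varepsilon|-\Phi$ and $\kappa=\Pr(\epsilon>0)-\Pr(\epsilon\le0)$. Number the four fits $j=0,1,2,3$ in the order of computation, and attach to them the weights
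$$
\omega_0=1,\qquad \omega_1=\dot\Phi^2,\qquad \omega_2=\Phi^{-2},\qquad \omega_3=\dot\Phi^2\Phi^{-2}.
$$
Let $\Pi_j$ be the orthogonal projection onto $\mathcal G$ in $L^2(\omega_j\,dP)$, applied coordinatewise. Define
$$
\tilde X_j=X-\Pi_jX,\qquad Q_j=P(\omega_j\tilde X_j\tilde X_j^T).
$$
In the notation of FLLR, $\Pi_jX$ is $\Gamma_j^{\rm add}$ and $\kappa$ is $E(D)$. For the variance fits $j=1,3$, also define
$$
U_j=\dot\Phi\tilde X_j,\qquad \Delta_j=\Pi_{j-1}U_j .
$$

Fix an integer $0\le r\le\varrho$ and $\nu\in(0,1]$ with $p=r+\nu>1/2$. Let $\mathcal H_{r,\nu}$ be the functions on $[0,1]$ whose $r$th derivative is Hölder continuous of order $\nu$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

- **(A1)** All $g_{0k}$ and $h_{0k}$ belong to $\mathcal H_{r,\nu}$.
- **(A2)** $Z$ has a density between $c$ and $C$ on $[0,1]^K$.
- **(A3)** The eigenvalues of $E(XX^T\mid Z)$ lie between $c$ and $C$.
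- **(A4)** $n^{1/(4p)}\ll J\ll n^{1/2}$.
- **(A5)** $\phi$ has two continuous derivatives, and $\Phi$ and $|\dot\Phi|$ lie between $c$ and $C$.
- **(A6)** The additive components of $\Pi_0X,\dots,\Pi_3X$ belong to $\mathcal H_{r,\nu}$.
- **(A7)** $\Pr(|\epsilon|\le s)\le Cs$ for all $s>0$.
- **(A8)** $X^T\beta_0$ is bounded, and either $E\|X\|^4<\infty$ or $\kappa\Delta_1=\kappa\Delta_3=0$.

Let $a_n=(J/n)^{1/2}+J^{-p}$. The summands in the four expansions of FLLR are
$$
\begin{aligned}
\psi_0&=\varepsilon\tilde X_0, & \psi_1&=eU_1-\kappa P(U_1X^T)Q_0^{-1}\psi_0,\\
\psi_2&=\varepsilon\tilde X_2/\Phi^2, & \psi_3&=eU_3/\Phi^2-\kappa P(U_3X^T/\Phi^2)Q_2^{-1}\psi_2 .
\end{aligned}
$$
Write $\Sigma_j=P(\psi_j\psi_j^T)$. Existence statements below hold with probability tending to one.

**Theorem 1.** *Under (A1)–(A6), $\|\hat g-g_0\|_2=O_p(a_n)$ and*
$$
Q_0(\hat\alpha-\alpha_0)=P_n\psi_0+o_p(n^{-1/2}).
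$$
*Hence $\sqrt n\,Q_0(\hat\alpha-\alpha_0)\to N(0,\Sigma_0)$ in distribution.*

**Theorem 2.** *Under (A1)–(A8), criterion (2) has a local minimizer with $\|\hat h-h_0\|_2+\|\hat\beta-\beta_0\|=O_p(a_n)$ and*
$$
Q_1(\hat\beta-\beta_0)=P_n\psi_1-\kappa T_1+o_p(n^{-1/2}),\qquad T_1=P\{\Delta_1(\hat g-g_0)\}.
$$
*If $\kappa\Delta_1=0$, then $\kappa T_1=0$ and $\sqrt n\,Q_1(\hat\beta-\beta_0)\to N(0,\Sigma_1)$.*

**Theorem 3.** *Under (A1)–(A8), with weights from the fit in Theorem 2, $\|\hat g_{\rm wls}-g_0\|_2=O_p(a_n)$ and*
$$
Q_2(\hat\alpha_{\rm wls}-\alpha_0)=P_n\psi_2+o_p(n^{-1/2}).
$$
*Hence $\sqrt n(\hat\alpha_{\rm wls}-\alpha_0)\to N(0,\sigma^2Q_2^{-1})$.*

**Theorem 4.** *In the setting of Theorem 3, criterion (3) has a local minimizer with $\|\hat h_{\rm wls}-h_0\|_2+\|\hat\beta_{\rm wls}-\beta_0\|=O_p(a_n)$ and*
$$
Q_3(\hat\beta_{\rm wls}-\beta_0)=P_n\psi_3-\kappa T_3+o_p(n^{-1/2}),\qquad T_3=P\{\Delta_3(\hat g_{\rm wls}-g_0)/\Phi^2\}.
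$$
*If $\kappa\Delta_3=0$, then $\kappa T_3=0$ and $\sqrt n\,Q_3(\hat\beta_{\rm wls}-\beta_0)\to N(0,\Sigma_3)$.*

Deleting $\kappa T_1$ and $\kappa T_3$ gives the expansions printed in FLLR. The next result, which is not used in proving the theorems, says when this is allowed. For $j=1,3$, let $\Delta_{jn}$ be the projection of $U_j$ onto $\mathcal G_n$ in $L^2(\omega_{j-1}\,dP)$, and set
$$
\Lambda_j=\Delta_j-P(\omega_{j-1}\Delta_jX^T)Q_{j-1}^{-1}\tilde X_{j-1},\qquad b_{jn}=P\{\omega_{j-1}(\Delta_j-\Delta_{jn})g_0\}.
$$

**Proposition 1.** *Under (A1)–(A8), for $j=1,3$,*
$$
T_j=P_n(\omega_{j-1}\varepsilon\Lambda_j)-b_{jn}+o_p(n^{-1/2}). \tag{4}
$$
*The published expansion for fit $j$ holds if and only if $\kappa\Delta_j=0$. In all cases, with $\hat\beta_{(1)}=\hat\beta$ and $\hat\beta_{(3)}=\hat\beta_{\rm wls}$,*
$$
\sqrt n\{Q_j(\hat\beta_{(j)}-\beta_0)-\kappa b_{jn}\}\to N\{0,\operatorname{Var}(\psi_j-\kappa\omega_{j-1}\varepsilon\Lambda_j)\}.
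$$
*The nonrandom term $b_{jn}$ is $o(J^{-p})$. It is $o(n^{-1/2})$ if the components of $\Delta_j$ belong to $\mathcal H_{r,\nu}$.*

**Remark 1.** Assumptions (A1)–(A6) are those of FLLR, who further require $p>3/2$ and $J\ll n^{1/4}$. The conditions $\sigma^2<\infty$ and $\varrho\ge r$ are implicit in their covariance formulas and their approximation bound. Assumption (A7) holds if $\epsilon$ has a bounded density near zero. Some such condition underlies their display (A.9), and Section 4.2 shows that it cannot simply be dropped. Immediately after that display they use boundedness of $X$, which implies (A8).

**Remark 2.** We have $\kappa=0$ when $\epsilon$ has median zero. For $\phi(v)=v$ we have $U_j=\tilde X_{j-1}$, so $\Delta_j=0$. For both $\phi(v)=v$ and $\phi=\exp$, (A1) and (A5) make $X^T\beta_0$ bounded. Thus (A8) is automatic for the identity link, and for the exponential link with median-zero errors. The term $\kappa T_1$ is lost in display (A.21) of FLLR. That step needs $\tilde X_1$ to be orthogonal to $\mathcal G$ under the weight $\dot\Phi$, whereas it is orthogonal under $\dot\Phi^2$.

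**Remark 3.** Centering $\hat g$ at its sample mean adds $P_n\hat g$ to the intercept and leaves the slopes and rates unchanged. With $g_n$ the approximant of $g_0$ in Lemma 1, we have $|P_n(\hat g-g_n)|\le\|P_nB\|\,\|\hat g-g_n\|_2=O_p(a_n^2)$ and $P_n(g_n-g_0)=O_p(J^{-p}n^{-1/2})$. So under that convention the intercept gains the term $P_ng_0+o_p(n^{-1/2})$. The same holds for the other fits, with $h_0$ in the variance fits.

## 4. Examples

In both examples $K=1$, $Z$ is uniform, $X^*=\pm1$ with equal probabilities independently of $Z$, and $g_0=0$.

### 4.1. Skewed errors

Take $\phi=\exp$, $\beta_0=0$ and $h_0(z)=z-1/2$. Let $\epsilon=(\mathrm e/2)(\mathcal E-1)$, where $\mathcal E$ is standard exponential and $\mathrm e=\exp(1)$. Then $\kappa=2/\mathrm e-1<0$ and $E(\epsilon|\epsilon|)=\mathrm e-\mathrm e^2/4>0$.

All weights depend only on $Z$. Hence $\Pi_jX^*=0$, and $\Pi_jy=y-(Ey)\,\omega_j^{-1}/E(\omega_j^{-1})$ for $y=y(Z)$. It follows that (A1)–(A8) hold for $J$ as in (A4), that $\Delta_j$ is smooth, and that the first coordinate of $Q_j^{-1}\tilde X_j$ is $1/\omega_j$.

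Put $V=\Phi\,E(\Phi^{-1})$. For both $j=1$ and $j=3$, the first coordinates of $Q_j^{-1}\psi_j$ and $Q_j^{-1}\omega_{j-1}\varepsilon\Lambda_j$ are $|\epsilon|-1-\kappa\epsilon V$ and $\epsilon(1-V)$. By Proposition 1, the intercept has influence function $|\epsilon|-1-\kappa\epsilon$. The published limiting variance therefore exceeds the true one by
$$
-2\kappa E(\epsilon|\epsilon|)(EV-1)+\kappa^2\sigma^2(EV^2-1).
$$
This is positive, because $EV=E(\Phi)E(\Phi^{-1})>1$.

### 4.2. An atom at zero

Take $\phi(v)=v$, $m_0=1$ and any admissible error with $\Pr(\epsilon=0)>0$. Theorem 1 still applies. Thus $S=\hat\mu-\mu_0$ is a linear combination of $X$ and $B$ with coefficient norm $O_p(a_n)$, and $PS=P_n\epsilon+o_p(n^{-1/2})$. For any such combination and any fixed bounded $y(\epsilon)$, the Cauchy–Schwarz inequality gives $(P_n-P)(yS)=O_p(a_n^2)=o_p(n^{-1/2})$.

Suppose the published Theorem 2 held. The same bound would apply to $\hat m-1$, and the normal equation $P_n|\epsilon-S|=P_n\hat m$ would give
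$$
P_n(|\epsilon-S|-|\epsilon|)=-\kappa P_n\epsilon+o_p(n^{-1/2}).
$$
However, $|\epsilon-S|-|\epsilon|\ge-yS$ for $y=2I(\epsilon\ge0)-1$. So the left side is at least $-(Ey)P_n\epsilon+o_p(n^{-1/2})$. Since $Ey-\kappa=2\Pr(\epsilon=0)>0$, this forces $\sqrt nP_n\epsilon\ge o_p(1)$, contradicting the central limit theorem.

## 5. Discussion

The absolute value in the variance criteria needs no separate empirical analysis. It is Lipschitz before expectations are taken and has a linear approximation with quadratic error afterwards, and the proof uses nothing more. The estimated weights drop out because they multiply a residual with conditional mean zero. The fitted mean does not drop out when $\kappa\ne0$, and in general both its linear and its additive parts then contribute. When the errors do not have median zero and the link is nonlinear, standard errors for $\beta_0$ should be based on Proposition 1.

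## Appendix

We use repeatedly that $\|X\|\ge1$ and $E(\|X\|^2\mid Z)\le C$. Assumption (A4) says exactly that $a_n^2=o(n^{-1/2})$, and so $\sqrt J\,a_n\le\sqrt n\,a_n^2\to0$. The Frobenius norm is $\|\cdot\|_F$.

### A.1. Two preliminary lemmas

**Lemma 1.** *(i) $\mathcal G$ is closed in $L^2(P)$, and $\|B\|\le C\sqrt J$.*

*(ii) If $f\in\mathcal G$ has components in $\mathcal H_{r,\nu}$, some $f_n\in\mathcal G_n$ satisfies $\|f_n-f\|_\infty=O(J^{-p})$.*

*(iii) Each $Q_j$ is positive definite.*

*Proof.* (i) By (A2), $\|\cdot\|_2$ is equivalent to the Lebesgue $L^2$ norm on functions of $Z$. An additive function $f$ is a constant plus univariate terms with integral zero, and these terms are Lebesgue-orthogonal. Hence $\mathcal G$ is closed, and each term has norm at most $C\|f\|_2$. By rescaling, a polynomial of degree $\varrho$ on an interval of length $1/(J+1)$ is bounded by $C\sqrt J$ times its $L^2$ norm there. Thus $|v^TB|\le C\sqrt J\|v\|$ for all $v$.

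(ii) For $\varrho\ge r$, a function in $\mathcal H_{r,\nu}$ is within $O(J^{-p})$ of $\mathcal S_n$ in supremum norm (de Boor, 2001, Chapter XII). Approximate each component and subtract the mean.

(iii) Write $u^T\tilde X_j=u^TX-f(Z)$ with $f\in\mathcal G$. Given $Z$, this is a linear form in $X$ with coefficient $u-f(Z)(1,0,\dots,0)^T$, whose mean is $u$. By (A3) and Jensen's inequality, $P(u^T\tilde X_j)^2\ge c\|u\|^2$. Finally, $\omega_j\ge c$. □

**Lemma 2** (after Maurer, 2016). *Let $\mathcal T$ be a compact subset of a Euclidean ball $\{\|s\|\le M\}$. Let $(\varphi_i,A_i)$ be independent pairs, each consisting of a random function on $\mathcal T$ and a random matrix. Suppose that $E\sup|\varphi_i|<\infty$ and $|\varphi_i(s)-\varphi_i(s')|\le\|A_i(s-s')\|$. Then*
$$
E\sup_s\sum_{i=1}^n\{\varphi_i(s)-E\varphi_i(s)\}\le3M\,E\Big(\sum_{i=1}^n\|A_i\|_F^2\Big)^{1/2}.
$$

*Proof.* Symmetrization with an independent copy bounds the left side by $2E\sup_s\sum_i\eta_i\varphi_i(s)$, where the $\eta_i$ are independent random signs. Condition on the pairs. Take independent $\gamma_i\sim N(0,\frac\pi2I)$, so that $\|x\|=E|\gamma_i^Tx|$. For any bounded continuous $b$ on $\mathcal T$,
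$$
\begin{aligned}
2E\sup_s\{b(s)+\eta_i\varphi_i(s)\}&=\sup_{s,s'}\{b(s)+b(s')+\varphi_i(s)-\varphi_i(s')\}\\
&\le E\sup_{s,s'}\{b(s)+b(s')+|\gamma_i^TA_i(s-s')|\}\\
&=2E\sup_s\{b(s)+\gamma_i^TA_is\}.
\end{aligned}
$$
The last step drops the absolute value by symmetry in $(s,s')$ and then uses the symmetry of $\gamma_i$. We may therefore replace $\eta_i\varphi_i(s)$ by $\gamma_i^TA_is$, one index at a time. Finally,
$$
E\sup_s\sum_i\gamma_i^TA_is\le M\,E\Big\|\sum_iA_i^T\gamma_i\Big\|\le M\Big(\frac\pi2\sum_i\|A_i\|_F^2\Big)^{1/2}.\qquad\square
$$

### A.2. The score expansion

Fix one of the four fits. Let $\chi=1$ for an initial fit and $\chi=\phi^{-2}$ for a weighted fit, and put $w=\chi(m_0)$. For $x\in\mathbb R^3$ define
$$
F(x)=\begin{cases}\chi(m_0+x_3)(\varepsilon-x_1)&\text{for a mean fit},\\ \chi(m_0+x_3)\,\phi'(m_0+x_1)\{|\varepsilon-x_2|-\phi(m_0+x_1)\}&\text{for a variance fit}.\end{cases}
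$$
The derivative of the criterion in a direction $t$ is $-P_n\{tF(\delta)\}$, where

- $\delta_1$ is the candidate function minus its target;
- $\delta_2$ is the error of the preceding mean fit, or $0$ in a mean fit;
- $\delta_3=\hat m-m_0$, or $0$ in an initial fit.

On a sufficiently small fixed ball $\|x\|\le x_0$,
$$
|F(x)-F(x')|\le C(1+|\epsilon|)\|x-x'\|,\qquad E\{F(x)\mid X,Z\}=-\omega x_1-\lambda x_2+O(\|x\|^2), \tag{5}
$$
uniformly in $(X,Z)$. Here $\omega=\omega_j$ for fit $j$, while $\lambda=0$ for a mean fit and $\lambda=\kappa w\dot\Phi$ for a variance fit.

For fit 0 this is immediate and needs neither (A7) nor (A8). For the other fits, $m_0$ is bounded and $\Phi\ge c$, so $\phi$, $\phi'$ and $\chi$ are bounded and Lipschitz near the range of $m_0$. This gives the first bound. By (A7), the Lipschitz function $s\mapsto E(|\varepsilon-s|\mid X,Z)$ has derivative $2\Pr(\varepsilon\le s\mid X,Z)-1=-\kappa+O(|s|)$ almost everywhere. It therefore equals $\Phi-\kappa s+O(s^2)$. For a variance fit the conditional mean of $F(x)$ is thus
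$$
\{w\dot\Phi+O(\|x\|)\}\{-\dot\Phi x_1-\kappa x_2+O(\|x\|^2)\},
$$
and for a mean fit it is $-\{w+O(\|x\|)\}x_1$. This proves (5).

Let $c_n=a_n$ if $E\|X\|^4<\infty$, and $c_n=n^{-1/2}$ otherwise. With $g_n,h_n$ the approximants of $g_0,h_0$ from Lemma 1(ii), put
$$
W=(g_n-g_0,\ h_n-h_0,\ a_nB^T,\ c_nX^T)^T .
$$
Call a random function *local* if it equals $\vartheta^TW$ with $\|\vartheta\|=O_p(1)$. The error of a fit is local if its linear coefficients converge at rate $c_n$ and its additive part converges in $L^2$ at rate $a_n$.

**Lemma 3.** *Let $t=t_n(X,Z)$ be a nonrandom vector function, of any finite dimension, with $\|t\|\le C\|X\|$. For each fixed $M$, uniformly over $\delta=\Theta W$ with $\Theta$ a three-row matrix and $\|\Theta\|_F\le M$,*
$$
P_n\{tF(\delta)\}=P_n\{tF(0)\}-P\{t(\omega\delta_1+\lambda\delta_2)\}+o_p(n^{-1/2}). \tag{6}
$$
*In particular, (6) holds when the coordinates of $\delta$ are local.*

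*Proof.* Constants here may depend on $M$. We have $\|W\|\le C(\sqrt J\,a_n+c_n\|X\|)$. Moreover, $E\max_i\|X_i\|^2$ is $o(n)$ because $E\|X\|^2<\infty$, and it is at most $(nE\|X\|^4)^{1/2}$. For either value of $c_n$, therefore,
$$
E\max_i\|W_i\|^2\to0. \tag{7}
$$
So with probability tending to one, all the points $\Theta W_i$ lie in the ball $\|x\|\le x_0$. We may thus redefine $F$ outside the ball as its value at the nearest point of the ball. Then (5) holds on all of $\mathbb R^3$, with remainder $O\{q(\|x\|)\}$, where $q(s)=\min(s,s^2)$. Put $H=F-F(0)$.

*The random part.* Apply Lemma 2 to $\varphi_i(\ell,\Theta)=\ell^Tt_i\,H_i(\Theta W_i)$ on $\{\|\ell\|\le1,\ \|\Theta\|_F\le M\}$. By (5), we may take for $A_i$ the linear map
$$
(\ell,\Theta)\mapsto C(1+|\epsilon_i|)\big(\|W_i\|\,t_i^T\ell,\ \|t_i\|\,\Theta W_i\big).
$$
Its Frobenius norm is $2C(1+|\epsilon_i|)\|t_i\|\|W_i\|$. By the Cauchy–Schwarz inequality and (7),
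$$
E\sup_\Theta\|(P_n-P)\{tH(\Theta W)\}\|\le\frac Cn\Big(E\max_i\|W_i\|^2\Big)^{1/2}\Big[nE\{(1+|\epsilon|)^2\|X\|^2\}\Big]^{1/2}=o(n^{-1/2}).
$$

*The mean.* By (5), $P\{tH(\delta)\}$ differs from $-P\{t(\omega\delta_1+\lambda\delta_2)\}$ by at most $CP\{\|X\|q(\|\delta\|)\}$. Since $B$ is orthonormal, $\|\delta\|\le y(Z)+Mc_n\|X\|$ for some $y\ge0$ with $Py^2\le Ca_n^2$. Using $q(s+s')\le4q(s)+4q(s')$ and $E(\|X\|\mid Z)\le C$, we bound the difference by
$$
Ca_n^2+Cc_nP\{\|X\|^2\min(1,c_n\|X\|)\}.
$$
If $E\|X\|^4<\infty$, this is $O(a_n^2)$. Otherwise it is $o(n^{-1/2})$ by dominated convergence. □

### A.3. Proof of Theorems 1–4

**Lemma 4.** *Consider fit $j$, with target $X^T\theta_0+f_0$. Suppose that $\delta_2$ and $\delta_3$ are local and that*
$$
\zeta:=P_n\{\tilde X_jF(0)\}-P(\lambda\tilde X_j\delta_2)=O_p(c_n).
$$
*Then the criterion has a local minimizer with $\|\hat\theta-\theta_0\|=O_p(c_n)$ and $\|\hat f-f_0\|_2=O_p(a_n)$. For a mean fit it is the unique global minimizer. Every local minimizer with these rates satisfies*
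$$
Q_j(\hat\theta-\theta_0)=\zeta+o_p(n^{-1/2}).
$$

*Proof.* Let $f_n$ and $\Gamma_n$ approximate $f_0$ and $\Pi_jX$ as in Lemma 1(ii), and put $\check X=X-\Gamma_n$. Then $\|\check X-\tilde X_j\|\le CJ^{-p}$. Parametrize the candidates by $(u,v)$ through
$$
\delta_1=f_n-f_0+u^T\check X+v^TB,\qquad u=\theta-\theta_0,
$$
and write $L(u,v)$ for the criterion. On $\mathcal K_M=\{\|u\|\le Mc_n,\ \|v\|\le Ma_n\}$ we have $\delta_1=\vartheta^TW$ with $\vartheta$ bounded. Apply Lemma 3 with $t=\check X$ and with $t=B/\sqrt J$. Uniformly on $\mathcal K_M$, this gives
$$
\nabla_uL=Q_ju-\zeta+o_p(n^{-1/2}),\qquad \nabla_vL=P(\omega BB^T)v-\xi+o_p(a_n), \tag{8}
$$
where $\xi=P_n\{BF(0)\}-P[B\{\omega(f_n-f_0)+\lambda\delta_2\}]$.

For the first formula, replacing $t=\check X$ by $\tilde X_j$ on the right of (6) costs $O_p(J^{-p}a_n)=o_p(n^{-1/2})$. Then $P(\omega\tilde X_j\delta_1)=Q_ju$, because $\delta_1-u^T\tilde X_j\in\mathcal G$. For the second, use $P(\omega B\tilde X_j^T)=0$ and Bessel's inequality $\|P(By)\|\le\|y\|_2$ to get $\|P(\omega B\check X^T)u\|=O(J^{-p}c_n)$. Bessel's inequality and $E\|P_n\{BF(0)\}\|^2\le CJ/n$ also give $\|\xi\|=O_p(a_n)$.

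Take any minimizer of $L$ on the compact set $\mathcal K_M$. Shrinking $u$ or $v$ keeps the point in $\mathcal K_M$, so $u^T\nabla_uL\le0$ and $v^T\nabla_vL\le0$ there. Both matrices in (8) are at least $cI$. Hence
$$
\frac{\|u\|}{c_n}+\frac{\|v\|}{a_n}\le C\Big(\frac{\|\zeta\|}{c_n}+\frac{\|\xi\|}{a_n}\Big)+o_p(1).
$$
The first term on the right is $O_p(1)$ and does not depend on $M$. So the probability that some minimizer lies on the boundary of $\mathcal K_M$ tends to zero as $n\to\infty$ and then $M\to\infty$.

Let $\hat M$ be the least positive integer for which no minimizer lies on the boundary. It exists with probability tending to one and is $O_p(1)$. A minimizer on $\mathcal K_{\hat M}$ is then a local minimizer with the stated rates. For a mean fit, $L$ is a convex quadratic, so this point is a global minimizer. It is unique, because a line of minimizers through it would meet the boundary.

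At any local minimizer with these rates we have $\nabla_uL=0$, and (8) gives the expansion. □

*Proof of Theorems 1–4.* Apply Lemma 4 for $j=0,1,2,3$ in turn. Each application supplies the local errors that the later ones need.

For a mean fit, $\lambda=0$ and $F(0)=w\varepsilon$. Thus $\zeta=P_n\psi_j=O_p(n^{-1/2})$.

For a variance fit, $w=\omega_{j-1}$, $\tilde X_jF(0)=weU_j$ and $\lambda\tilde X_j=\kappa wU_j$. Let $(\hat\alpha,\hat g)$ denote the preceding mean fit, so that $\delta_2=X^T(\hat\alpha-\alpha_0)+\hat g-g_0$. Since $\hat g-g_0\in\mathcal G$, we have $P\{wU_j(\hat g-g_0)\}=T_j$. The expansion already proved for $\hat\alpha$ now gives
$$
\zeta=P_n(weU_j)-\kappa P(wU_jX^T)(\hat\alpha-\alpha_0)-\kappa T_j=P_n\psi_j-\kappa T_j+o_p(n^{-1/2}).
$$
Here $T_j=O_p(a_n)$, and by (A8) either $c_n=a_n$ or $\kappa T_j=0$. So $\zeta=O_p(c_n)$, as required.

Each $\psi_j$ has mean zero and finite variance, and $\Sigma_2=\sigma^2Q_2$. The central limit theorem gives the normal limits. □

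### A.4. Proof of Proposition 1

We use one further published fact. If a measure on $[0,1]$ has a density between $c$ and $C$, its $L^2$ projection onto $\mathcal S_n$ is bounded in supremum norm, uniformly in $J$ (Huang, 2003, Appendix). Write $w=\omega_{j-1}$, and drop the index $j$ from $U$, $\Delta$, $\Lambda$, $T$ and $b$.

We first show that $\Delta_n$ is uniformly bounded, working with one coordinate. As in Lemma 1(i), write $\Delta_n=\sum_kf_k(Z_k)$ with $f_k\in\mathcal S_n$ and $\|f_k\|_2\le C\|\Delta_n\|_2\le C$. For $s\in\mathcal S_n$, orthogonality to $s(Z_k)-Ps(Z_k)$ gives
$$
P\{w(U-\Delta_n)s(Z_k)\}=\tau Ps(Z_k),\qquad \tau=P\{w(U-\Delta_n)\}=O(1).
$$
Hence $f_k$ is the projection of $y_k/w_k$ onto $\mathcal S_n$ in $L^2(w_k\,dP)$, where
$$
w_k=E(w\mid Z_k),\qquad y_k=E\Big\{w\Big(U-\sum_{l\ne k}f_l\Big)\,\Big|\,Z_k\Big\}-\tau .
$$
We have $E(|U|\mid Z)\le C$ by (A3), (A5) and (A6). For $l\ne k$, (A2) gives $E(|f_l|\mid Z_k)\le C\|f_l\|_2$. So $y_k/w_k$ is uniformly bounded, and therefore so is $f_k$.

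Let $(\hat\alpha,\hat g)$ be mean fit $j-1$. Its score vanishes in the direction $\Delta_n$, so Lemma 3 with $t=\Delta_n$ gives
$$
P\{w\Delta_n(\hat g-g_0)\}=P_n(w\varepsilon\Delta_n)-P(w\Delta_nX^T)(\hat\alpha-\alpha_0)+o_p(n^{-1/2}).
$$
The left side equals $T+b_n$, because $\Delta-\Delta_n$ is $w$-orthogonal to $\hat g$. Smooth functions are dense in $\mathcal G$, so Lemma 1(ii) gives $\|\Delta_n-\Delta\|_2\to0$. We may thus replace $\Delta_n$ by $\Delta$ on the right. Inserting the expansion of $\hat\alpha$ proves (4), and the normal limit follows from Theorems 2 and 4.

The same orthogonality gives
$$
\|b_n\|=\|P\{w(\Delta-\Delta_n)(g_0-g_n)\}\|\le CJ^{-p}\|\Delta-\Delta_n\|_2 .
$$
This is $o(J^{-p})$. It is $O(J^{-2p})=o(n^{-1/2})$ if the components of $\Delta$ belong to $\mathcal H_{r,\nu}$.

If $\kappa\Delta=0$, the published expansion is Theorem 2 or 4. Suppose instead that $\kappa\Delta\ne0$. Since $\Pi_{j-1}\Lambda=\Delta$, some coordinate of $w\varepsilon\Lambda$ has positive variance. By (4), that coordinate of $\sqrt n\,\kappa T$ has a nondegenerate normal limit after a nonrandom shift, so it is not $o_p(1)$. In this case (A8) gives $c_n=a_n$, so Lemma 4 applies to every local minimizer with the published rates. None of them satisfies the published expansion. □

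## References

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71**: 1591–1608.

Davidian, M. and Carroll, R. J. (1987). Variance function estimation. *Journal of the American Statistical Association* **82**: 1079–1091.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edn. Springer, New York.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* **50**: 30–40.

Fang, Y., Lian, H., Liang, H. and Ruppert, D. (2015). Variance function additive partial linear models. *Electronic Journal of Statistics* **9**: 2793–2827.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *The Annals of Statistics* **51**: 879–908.

Hahn, J., Liao, Z. and Ridder, G. (2018). Nonparametric two-step sieve M estimation and inference. *Econometric Theory* **34**: 1281–1324.

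Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *The Annals of Statistics* **31**: 1600–1635.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics* **26**: 755–770.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, Q. (2000). Efficient estimation of additive partially linear models. *International Economic Review* **41**: 1073–1092.

Lian, H., Liang, H. and Carroll, R. J. (2015). Variance function partially linear single-index models. *Journal of the Royal Statistical Society, Series B* **77**: 171–194.

Liu, X., Wang, L. and Liang, H. (2011). Estimation and variable selection for semiparametric additive partial linear models. *Statistica Sinica* **21**: 1225–1248.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*. Springer. arXiv:1605.00251.

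Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4**: 839–860.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62**: 1349–1382.

Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *The Annals of Statistics* **12**: 1298–1309.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics* **13**: 689–705.

Wang, L., Liu, X., Liang, H. and Carroll, R. J. (2011). Estimation and variable selection for generalized additive partial linear models. *The Annals of Statistics* **39**: 1827–1851.
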